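\documentclass[pra,onecolumn]{revtex4}

\usepackage{amsmath,amssymb,amsfonts,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}

\newcommand{\ket}[1]{\left|{#1}\right\rangle}
\newcommand{\bra}[1]{\left\langle{#1}\right|}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tOrd}[1]{\widetilde{\mathcal{O}}\left(#1\right)}
\newcommand{\Sym}{\mathfrak{S}}

\theoremstyle{plain}
\newtheorem{oracle}{Data Input}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{Nearly tight query--memory tradeoffs for the quantum learning of Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Quantum Sparsitron of Rebentrost et al.\ learns an Ising model on $N$ spins in time about $N^{3/2}$. We show that this exponent is optimal for algorithms with small memory. Fix the width of the model and a sufficiently small constant accuracy. Suppose an algorithm makes $Q$ quantum queries to stored samples, has $S$ bits or qubits of working memory, and lists the couplings on a write-only tape. Then $Q^2S=\Omega(N^3)$. The bound is unconditional. It holds for ferromagnetic chains, for any number of samples, and for any input-dependent order of output. For general models of fixed width we match it up to logarithmic factors, from logarithmic up to linear memory. Given quantum random access memory, any fixed positive power of $N$ as memory also brings the exponent of the run time below $3/2$. The lower bound rests on a strong direct product theorem for naming values that a random injection misses.
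\end{abstract}

\maketitle

\section{Introduction}

Many quantum algorithms in machine learning take a classical method and replace its scan over the coordinates by amplitude amplification. The result is a provable polynomial speedup, often with very few qubits. It is much harder to tell whether a different design could do better. Query lower bounds answer this question for sublinear algorithms. They do not help once the run time exceeds the size of the input, since an algorithm can read the whole input and stop querying.

The learning of Ising models is such a case. For fixed width and accuracy, $\Ord{\log N}$ samples determine a model on $N$ spins, so the input has $\Ord{N\log N}$ bits. The Sparsitron of Klivans and Meka \cite{KM17} processes them in time $\tOrd{N^2}$. Rebentrost, Hamoudi, Ray, Wang, Yang and Santha \cite[Corollary 1]{RHR20} obtain a quantum run time of $\tOrd{N^{3/2}}$. Their algorithm treats one spin after another. If the result for each spin is written out when it is ready, the working memory is polylogarithmic.

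Restricting the memory makes superlinear lower bounds possible \cite{BC82}. In the quantum setting, Klauck, \v{S}palek and de Wolf \cite{KSW07} proved $Q^2S=\Omega(N^3)$ for sorting with $Q$ queries and $S$ qubits, assuming that the outputs appear at predetermined times. This assumption is unnatural for a learner, which may report edges as it happens to discover them. Tradeoffs without it are known for finding many collisions \cite{HM21}, for problems of linear algebra \cite{BKW24}, and recently for sorting \cite{BHK26}. The collision problem looks closest to ours, because an edge produces two similar columns in the data. However, the bound of Hamoudi and Magniez \cite{HM21} for $\Theta(N)$ collisions gives only about $N^{4/3}$ queries at small memory. They show that a better exponent would imply a tradeoff for element distinctness; see \cite{MZ26} for progress under a symmetry assumption.

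In this work, we use a different source of hardness. Two spins can be correlated because they share an edge, or because a third spin lies between them. To report the edge, a learner has to exclude the third spin. We build chains in which all candidate edges are known and only this difficulty remains. Learning such a chain requires listing the values missed by an injection $f:[n]\to[2n]$. Our main technical result is that, for a random $f$, an algorithm with at most $\sqrt{nK}/600$ queries names $K$ missing values of its own choice with probability at most $e^{-K/10}$ (Theorem \ref{thmProduct}).

For width $\lambda>0$ and accuracy $\epsilon<\frac18\ln\cosh 2\lambda$, we deduce that every learner with write-only output satisfies $Q^2S=\Omega(N^3)$ (Theorem \ref{thmLower}). Here $S$ counts classical as well as quantum working memory. The bound extends to implicit descriptions of the rows, as produced in Ref.~\cite{RHR20} (Corollary \ref{corImplicit}). Hence no algorithm with memory $N^{o(1)}$ improves on the exponent of the Quantum Sparsitron. Classical learners satisfy $QS=\Omega(N^2)$, so at small memory the quantum speedup is unconditional.

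In the second part, we show that these bounds are close to the truth for all models of fixed width at fixed accuracy. We match both tradeoffs up to logarithmic factors (Theorem \ref{thmUpper}). With $\Ord{N^\tau}$ bits of quantum random access memory (QRAM), where $0<\tau\le1/2$, we also obtain a run time of $\tOrd{N^{3/2-c\tau}}$ (Theorem \ref{thmTime}). The constant $c>0$ is small and depends on $\lambda$ and $\epsilon$.

As for notation, $[n]=\{1,\dots,n\}$ and $X\setminus x=X\setminus\{x\}$. The symbol $\Vert\cdot\Vert$ without subscript is the Euclidean or operator norm, and $e_j$ is the $j$-th unit vector. The sigmoid function is $\sigma(t)=1/(1+e^{-t})$. A tilde on $\mathcal O$ or $\Theta$ hides powers of $\log N$.

\section{Classical listing of missing values}

\subsection{Memory model}

An algorithm with \emph{memory} $S$ acts on $S$ qubits, which include all classical bits that it keeps. It alternates $Q$ queries with arbitrary input-independent quantum operations. These operations may depend on the step number and on a read-only random string, and they may contain measurements. Each of them may append a classical outcome to a tape that the algorithm cannot read. Thus both the content and the timing of the output can depend on the input. An algorithm is \emph{classical} if its memory is always in a basis state. We assume throughout that the memory can hold a query address.

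Let $n\ge100$ and let $f:[n]\to[2n]$ be a uniformly random injection. The $n$ values outside its image are called \emph{missing}. An algorithm \emph{lists} them if it writes every missing value and no other value. Any order and any repetitions are allowed. In this section and the next, probabilities include the choice of $f$, and $S\ge\log_2 n$.

\subsection{From short computations to tradeoffs}

The following lemma is the method of Borodin and Cook \cite{BC82}, with the treatment of quantum memory from Ref.~\cite{KSW07}. It holds for classical algorithms, and also for quantum algorithms with the queries of Data Input \ref{inputInjection} below.

\begin{lemma}[Slicing]\label{lemSlice}
Let $K=30S\le n$. Suppose that no algorithm with $q$ queries and unlimited memory outputs $K$ distinct values that are all missing with probability more than $e^{-K/10}$. Then an algorithm with memory $S$ that lists the missing values with probability at least $1/2$ makes more than $q\lfloor n/K\rfloor$ queries.
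\end{lemma}
\begin{proof}
Fix the random string by averaging. If the claim fails, we can cut the algorithm into $\lfloor n/K\rfloor$ slices of at most $q$ queries. Call a slice \emph{productive} if it writes at least $K$ distinct values and the first $K$ of them are missing. Every successful run has a productive slice.

Fix a slice, and let $\rho_f$ be the state of the memory at its start. The slice is productive with probability $\mathbb E_f\,{\rm tr}(M_f\rho_f)$ for some operators $M_f\succeq0$. Running the slice on the maximally mixed state is an algorithm with $q$ queries, so $2^{-S}\,\mathbb E_f\,{\rm tr}\,M_f\le e^{-K/10}$. As $\rho_f\preceq I$, the slice is productive with probability at most $2^Se^{-3S}$. There are at most $n\le2^S$ slices. The success probability is therefore at most $(4/e^3)^S<1/2$.
\end{proof}

The classical tradeoff is a variant of known results on unique elements \cite{Bea91} and non-occurring elements \cite{MW19}.

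\begin{theorem}[Classical tradeoff]\label{thmClassical}
A classical algorithm that lists the missing values with probability at least $1/2$ satisfies $QS=\Omega(n^2)$.
\end{theorem}
\begin{proof}
Condition on the answers to at most $n/2$ queries. The missing set is then a uniform $n$-subset of at least $3n/2$ unseen values. It contains $K$ given values with probability at most $(2/3)^K\le e^{-K/10}$. If $30S\le n$, apply Lemma \ref{lemSlice}. Otherwise, the case $K=n$ gives $Q>n/2$, which suffices.
\end{proof}

\section{Quantum listing of missing values}

We now establish the hypothesis of Lemma \ref{lemSlice} for quantum algorithms. The proof follows the pattern of the multiplicative adversary method \cite{Spa08}. We define an operator $d$ that measures progress, show that a query has little effect on it, and show that success requires it to be large.

The kernel of $d$ corresponds to the representations used for index erasure by Ambainis, Magnin, Roetteler and Roland \cite{AMRR11} and by Lindzey and Rosmanis \cite{LR19}. Here we have to control its higher eigenspaces as well. Direct product theorems for independent instances do not apply directly, since our $K$ answers concern a single injection and are selected by the algorithm.

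\subsection{Quantum data input model}

We allow a general form of query, which will make the reduction to Ising models immediate.

\begin{oracle}[Injection oracle]\label{inputInjection}
A query is a unitary controlled on an address $x$. For $x\in[n]$ it applies $V_{x,f(x)}$ to the other registers, where the unitaries $V_{x,y}$ are fixed in advance. For any other address it applies a unitary that does not depend on $f$.
\end{oracle}

We take $f$ to be the restriction to $[n]$ of a uniformly random permutation $\pi$ of $[2n]$. The missing values are then the values of $\pi$ at the \emph{hidden} positions $n+1,\dots,2n$. We keep $\pi$ in an input register $\mathcal H$ with orthonormal basis $\{\ket\pi\}$, initially in the uniform superposition.

A permutation $g$ of the positions acts by $g\ket\pi=\ket{\pi\circ g^{-1}}$. For $X\subseteq[2n]$, let $\Sym_X$ be the group of permutations that fix all positions outside $X$. Let $E_{x,y}$ be the projector onto the span of the $\ket\pi$ with $\pi(x)=y$. Then
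\begin{equation}\label{eqE}
gE_{x,y}g^{-1}=E_{g(x),y},\qquad E_{x,y}E_{x',y}=0\quad\text{for }x\ne x'.
\end{equation}
On address $x\in[n]$, a query acts as $O_x=\sum_yV_{x,y}\otimes E_{x,y}$. This operator commutes with $\Sym_{[2n]\setminus x}$.

The irreducible representations $\mathcal W_\mu$ of $\Sym_X$ are labeled by Young diagrams $\mu$ with $|X|$ boxes. Let $r_X$ act on the $\mu$-isotypic part of $\mathcal H$ as $|X|-\mu_1$, the number of boxes below the first row. It is a Hermitian central element of the group algebra of $\Sym_X$. In particular, $r_X$ and $r_{X'}$ commute when $X'\subseteq X$. We say that a vector \emph{has} $r_X\le q$ if it lies in the corresponding spectral subspace. For $x\in X$, define
\begin{equation}
P_{X,x}:=r_X-r_{X\setminus x},\qquad J_{X,x}:=\sum_{x'\in X\setminus x}(x\ x').
\end{equation}
By Fact \ref{factYoung} in Appendix \ref{appSym}, $P_{X,x}$ is an orthogonal projector, the operators $r_X$, $P_{X,x}$ and $J_{X,x}$ commute, and
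\begin{equation}\label{eqJM}
J_{X,x}=|X|-1-r_X\ \text{ on the kernel of }P_{X,x},\qquad
J_{X,x}\preceq r_X\ \text{ on its range}.
\end{equation}

\begin{lemma}\label{lemDegree}
After $t$ queries, the joint state of a unitary algorithm and the input register has $r_{[2n]}\le t$. It is fixed by all permutations of the hidden positions.
\end{lemma}
\begin{proof}
Both claims hold initially, and only queries act on $\mathcal H$. Queries commute with permutations of the hidden positions. A vector with $r_{[2n]}\le t$ has $r_{[2n]\setminus x}\le t$. The operator $O_x$ preserves the latter property, which in turn implies $r_{[2n]}\le t+1$.
\end{proof}

Thus $r_{[2n]}$ behaves like the degree of a polynomial. It can grow by one with every query, because values that \emph{are} taken by $f$ are cheap to find. We measure progress by the part of this degree that is due to the hidden positions:
\begin{equation}
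d:=r_{[2n]}-r_{[n]},\qquad d_x:=r_{[2n]\setminus x}-r_{[n]\setminus x}\quad\text{for }x\in[n].
\end{equation}
These operators have non-negative integer eigenvalues, and $d_x$ commutes with $O_x$. For the rest of the section, fix $K\in[n]$ and put $\phi(j):=10^{\min\{j,K\}}$.

\subsection{Progress of a single query}

We compare $d$ with $d_x$. Fix $x\in[n]$, and abbreviate $P=P_{[n],x}$ and $P'=P_{[2n],x}$. For $0\le k\le s$, let $\mathcal H_{s,k}$ be the joint eigenspace on which $r_{[2n]}=s$ and $r_{[n]\setminus x}=s-k$. Both projectors commute with these two operators, so they preserve $\mathcal H_{s,k}$. On this space,
\begin{equation}\label{eqBlock}
d=k-P,\qquad d_x=k-P'.
\end{equation}
The point of the next lemma is that its bound depends on $k$ and not on $s$.

\begin{lemma}\label{lemAngle}
If $s\le n/10$, then $\Vert P-P'\Vert\le\sqrt{2k/n}$ on $\mathcal H_{s,k}$.
\end{lemma}
\begin{proof}
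Let $v\in\mathcal H_{s,k}$ be a unit vector with $P'v=0$, and let $p=\Vert Pv\Vert^2$. By Eq.~(\ref{eqJM}), $J_{[2n],x}v=(2n-1-s)v$. The difference $J_{[2n],x}-J_{[n],x}$ is a sum of $n$ transpositions, each of norm one. Hence
\begin{equation}
n-1-s\le\langle v,J_{[n],x}v\rangle\le(1-p)(n-1-s+k)+ps.
\end{equation}
The second inequality is again Eq.~(\ref{eqJM}), since $r_{[n]}=s-k$ on the kernel of $P$ and $r_{[n]}\le s$ on its range. Rearranging gives $p(n-1-2s+k)\le k$, so $p\le2k/n$. Therefore $\Vert P(I-P')\Vert\le\sqrt{2k/n}$ on $\mathcal H_{s,k}$.

By Lemma \ref{lemProjectors}, it remains to show that $P$ and $P'$ have kernels of equal dimension in $\mathcal H_{s,k}$. Decompose $\mathcal H$ into irreducible representations $\mathcal W_\mu$ of $\Sym_{[2n]}$, and each of these into $\nu$-isotypic parts for $\Sym_{[n]\setminus x}$. Both projectors preserve every part. The space $\mathcal H_{s,k}$ is the sum of the parts with $\mu_1=2n-s$ and $\nu_1=n-1-s+k$.

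Consider one such part. We apply the branching rule while adding the $n+1$ positions outside $[n]\setminus x$ one at a time. If $x$ is added first, we see that the dimension of the kernel of $P$ is $\dim\mathcal W_\nu$ times the number of standard tableaux of skew shape $\mu/\nu$ with the smallest entry in the first row. If $x$ is added last, we get the same formula for $P'$ with the largest entry.

Now $\nu_1\ge n-1-s\ge s\ge\mu_2$, so the first row of $\mu/\nu$ shares no column with the other rows. Every set of $\mu_1-\nu_1$ entries therefore forms the first row in equally many standard tableaux. Hence the two numbers agree.
\end{proof}

\begin{lemma}[Progress]\label{lemProgress}
The joint state $\psi$ of a unitary algorithm after $q\le n/10$ queries satisfies
$\Vert\phi(d)\psi\Vert^2\le\exp\big(51q\sqrt{K/n}\big)$.
\end{lemma}
\begin{proof}
Consider $\mathcal H_{s,k}$ with $s\le n/10$. If $k=0$, then $P=P'$. If $k>K$, then $\phi(k)=\phi(k-1)$. In both cases $\phi(d)=\phi(d_x)$. For $1\le k\le K$, Eq.~(\ref{eqBlock}) gives
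\begin{equation}
\phi(d)-\phi(d_x)=9\cdot10^{k-1}(P'-P),\qquad \phi(d),\ \phi(d_x)\succeq10^{k-1}I.
\end{equation}
Put $C=1+9\sqrt{2K/n}$. By Lemma \ref{lemAngle}, the norms $\Vert\phi(d)v\Vert$ and $\Vert\phi(d_x)v\Vert$ are within a factor $C$ of each other for $v\in\mathcal H_{s,k}$. These spaces are orthogonal and invariant, so the same holds for every $v$ with $r_{[2n]}\le n/10$.

Let $\psi_x$ be the component with address $x\in[n]$ before a query. By Lemma \ref{lemDegree}, the comparison applies to $\psi_x$ and to $O_x\psi_x$. Thus
\begin{equation}
\Vert\phi(d)O_x\psi_x\Vert\le C\Vert\phi(d_x)O_x\psi_x\Vert=C\Vert\phi(d_x)\psi_x\Vert\le C^2\Vert\phi(d)\psi_x\Vert.
\end{equation}
Other addresses, and the operations between queries, do not change the weighted norm. Different addresses are orthogonal, and the initial state has $d=0$. We conclude that $\Vert\phi(d)\psi\Vert^2\le C^{4q}$. The claim follows from $36\sqrt2<51$.
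\end{proof}

\subsection{Success probability}

For a set $Y=\{y_1,\dots,y_K\}$ of $K$ values, let $E_Y$ project onto the permutations that place all of $Y$ at hidden positions. We bound its effect by exposing one hidden position at a time.

\begin{lemma}[Guessing]\label{lemGuess}
Let $v\in\mathcal H$ have $r_{[2n]}\le n/10$ and be fixed by all permutations of the hidden positions. Then $\Vert E_Yv\Vert^2\le0.82^K\Vert\phi(d)v\Vert^2$.
\end{lemma}
\begin{proof}
For $0\le h\le n$, let $\mathcal V_h$ be the space of vectors that have $r_{[n+h]}\le n/10$ and are fixed by $\Sym_{\{n+1,\dots,n+h\}}$. The operator $d^{(h)}:=r_{[n+h]}-r_{[n]}$ commutes with this group and with $r_{[n+h]}$, so it preserves $\mathcal V_h$. Let $\mathcal V_{h,j}$ be its eigenspace in $\mathcal V_h$ for the eigenvalue $j$. In particular $\mathcal V_{h,-1}=\{0\}$.

\emph{One position.} Let $h\ge1$, and fix a value $y$. Write $m=n+h$, $E=E_{m,y}$ and $L_{h,y}=\sqrt h\,E$. For $u\in\mathcal V_h$, symmetry and Eq.~(\ref{eqE}) give
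\begin{equation}\label{eqContract}
\Vert L_{h,y}u\Vert^2=\sum_{i=1}^h\Vert E_{n+i,y}u\Vert^2\le\Vert u\Vert^2.
\end{equation}
Let $F=I-P_{[m],m}$, so that $d^{(h-1)}=d^{(h)}-(I-F)$. The projector $F$ commutes with $r_{[m]}$ and with $\Sym_{[m-1]}$. For $u\in\mathcal V_{h,j}$, it follows that $Fu\in\mathcal V_{h-1,j}$ and $(I-F)u\in\mathcal V_{h-1,j-1}$. The projector $E$ commutes with $\Sym_{[m-1]}$ and hence preserves these two spaces. So $L_{h,y}u=u^0+u^1$ with
\begin{equation}
u^0:=L_{h,y}Fu\in\mathcal V_{h-1,j},\qquad u^1:=L_{h,y}(I-F)u\in\mathcal V_{h-1,j-1}.
\end{equation}
The two terms are orthogonal, and Eq.~(\ref{eqContract}) yields $\Vert u^1\Vert\le\Vert u\Vert$.

To bound $u^0$, let $J=J_{[m],m}$. By Eq.~(\ref{eqJM}), the vector $Fu$ lies in the spectral subspace where $J\ge m-1-n/10$. Hence $Fu=Ju'$ for some $u'$ with $\Vert u'\Vert\le\Vert u\Vert/(m-1-n/10)$. For $x\ne x'$, the product $(x\ m)(x'\ m)$ moves $m$, so $E(x\ m)(x'\ m)E=0$ by Eq.~(\ref{eqE}). Therefore $EJ^2E=(m-1)E$, and $\Vert EJ\Vert=\sqrt{m-1}$. We obtain
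\begin{equation}
\Vert u^0\Vert\le\frac{\sqrt{h(m-1)}}{m-1-n/10}\Vert u\Vert\le\frac{10}{9}\sqrt{\frac{n}{2n-1}}\,\Vert u\Vert\le0.8\Vert u\Vert,
\end{equation}
using $m-1\ge n\ge100$ and $h/(m-1)\le n/(2n-1)$.

Now take any $u=\sum_ju_j\in\mathcal V_h$, with $u_j\in\mathcal V_{h,j}$. Each of the two sums below has orthogonal terms, so
\begin{equation}\label{eqOneStep}
\big\Vert10^{d^{(h-1)}}L_{h,y}u\big\Vert\le\Big\Vert\sum_j10^ju_j^0\Big\Vert+\Big\Vert\sum_j10^{j-1}u_j^1\Big\Vert\le(0.8+0.1)\big\Vert10^{d^{(h)}}u\big\Vert.
\end{equation}

\emph{All positions.} The projector $E_Y$ is an orthogonal sum over the $n(n-1)\cdots(n-K+1)$ placements of $Y$ at hidden positions. For $u\in\mathcal V_n$, all placements contribute the same norm. Applying Eq.~(\ref{eqOneStep}) $K$ times gives
\begin{equation}
\Vert E_Yu\Vert=\Vert L_{n-K+1,y_K}\cdots L_{n,y_1}u\Vert\le0.9^K\Vert10^du\Vert.
\end{equation}
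Finally, split $v=v'+v''$ into its parts with $d\le K$ and $d>K$. Then
\begin{equation}
\Vert E_Yv\Vert\le\Vert E_Yv'\Vert+\Vert v''\Vert\le0.9^K\Vert\phi(d)v'\Vert+0.1^K\Vert\phi(d)v''\Vert.
\end{equation}
The Cauchy--Schwarz inequality and $0.81^K+0.01^K\le0.82^K$ complete the proof.
\end{proof}

\begin{theorem}[Strong direct product theorem]\label{thmProduct}
Let $n\ge100$ and $K\in[n]$, and let $f:[n]\to[2n]$ be a uniformly random injection. Suppose a quantum algorithm makes at most $\sqrt{nK}/600$ queries to Data Input \ref{inputInjection} and outputs $K$ distinct values. The probability that all of them are missing is at most $e^{-K/10}$.
\end{theorem}
\begin{proof}
Memory is unrestricted, so we may take the algorithm to be unitary with a final measurement. Write its final state as $\psi=\sum_a\ket a\otimes v_a$, where the outcome $a$ determines the output $Y(a)$. The number of queries is less than $n/10$. By Lemmas \ref{lemDegree}, \ref{lemGuess} and \ref{lemProgress}, the success probability is
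\begin{equation}
\sum_a\Vert E_{Y(a)}v_a\Vert^2\le0.82^K\Vert\phi(d)\psi\Vert^2\le\big(0.82\,e^{51/600}\big)^K\le e^{-K/10}.
\end{equation}
\end{proof}

\begin{theorem}[Quantum tradeoff]\label{thmQuantum}
A quantum algorithm that lists the missing values with probability at least $1/2$ satisfies $Q^2S=\Omega(n^3)$.
\end{theorem}
\begin{proof}
If $K=30S\le n$, then Lemma \ref{lemSlice} and Theorem \ref{thmProduct} give $Q>\lfloor\sqrt{nK}/600\rfloor\lfloor n/K\rfloor=\Omega(n^{3/2}/\sqrt S)$. Otherwise, Theorem \ref{thmProduct} with $K=n$ gives $Q>n/600$, which suffices.
\end{proof}

\section{Lower bound for Ising models}

We use the conventions of Ref.~\cite{RHR20}. An Ising model is a distribution on $\{-1,1\}^N$ of the form
\begin{equation}
\Pr[Z=z]\propto\exp\Big(\sum_{i\ne j}A_{ij}z_iz_j+\sum_i\theta_iz_i\Big).
\end{equation}
The matrix $A$ is symmetric with zero diagonal, and the first sum is over ordered pairs. The \emph{width} is $\max_i\big(\sum_j|A_{ij}|+|\theta_i|\big)$. An algorithm \emph{learns the model to accuracy} $\epsilon$ if it writes triples $(i,j,a)$, all satisfying $|a-A_{ij}|\le\epsilon$, and every pair with $|A_{ij}|>\epsilon$ occurs among them.

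We briefly recall what is known. Chow and Liu \cite{CL68} learn trees from pairwise statistics. Bresler \cite{Bre15} obtained nearly quadratic time for graphs of bounded degree. Klivans and Meka \cite{KM17} handle bounded width with nearly optimal sample complexity, and Wu, Sanghavi and Dimakis \cite{WSD19} do so by logistic regression. Planted correlated pairs can be found in subquadratic time by fast matrix multiplication \cite{Val15}, using polynomial memory. Memory lower bounds for detecting correlations are known when the samples arrive as a stream \cite{DS18}. In our setting, the samples are stored and can be read arbitrarily often.

\begin{oracle}[Samples]\label{inputSamples}
Let $z^{(1)},\dots,z^{(T)}$ be independent samples from the model. A query maps $\ket j\ket t\ket c$ to $\ket j\ket t\big|c\oplus(1-z^{(t)}_j)/2\big\rangle$. We call $(z_j^{(t)})_{t\in[T]}$ \emph{column} $j$.
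\end{oracle}

The lower bound permits superpositions over both $j$ and $t$. The algorithms of the next section use only classical values of $t$, as in Ref.~\cite{RHR20}.

\begin{theorem}[Lower bound for Ising models]\label{thmLower}
Let $\lambda>0$ and $0<\epsilon<\frac18\ln\cosh2\lambda$, and let $T$ be arbitrary. Consider the models of width at most $\lambda$ with $\theta=0$ and $A\ge0$ entrywise whose graph is a path. Suppose an algorithm with memory $S$ and $Q$ queries to Data Input \ref{inputSamples} learns each of them to accuracy $\epsilon$ with probability at least $2/3$. Then
\begin{equation}
Q^2S=\Omega(N^3).
\end{equation}
If the algorithm is classical, then $QS=\Omega(N^2)$. The same bounds hold for listing the edges of the graph. The implied constants are absolute.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $n=\lfloor(N-1)/3\rfloor$. Call the spins in $[n]$ \emph{loose}. The remaining spins $u_0,u_1,\dots,u_{N-n-1}$ form the \emph{backbone}. Put $b=\frac14\ln\cosh2\lambda$, and note that $2\epsilon<b<\lambda/2$. Given an injection $f:[n]\to[2n]$, join $u_{y-1}$ to $u_y$ as follows. If $y=f(x)$, join both of them to the loose spin $x$, with couplings $\lambda/2$. Otherwise join them directly, with coupling $b$. The graph is a path through all $N$ spins, and the width is at most $\lambda$.

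Let $z$ and $z'$ be the values of $u_{y-1}$ and $u_y$. A direct edge contributes the factor $e^{2bzz'}$. A loose spin between them, once summed out, contributes $2\cosh(\lambda(z+z'))$. For both factors, the ratio of the cases $z=z'$ and $z\ne z'$ is $e^{4b}=\cosh2\lambda$. Hence the distribution of the backbone does not depend on $f$. Given the backbone, the loose spins are independent, and spin $x$ equals $1$ with probability
\begin{equation}\label{eqLoose}
\sigma\big(2\lambda(z_{u_{f(x)-1}}+z_{u_{f(x)}})\big).
\end{equation}

\emph{Simulation of the samples.} Let $\omega$ consist of $T$ independent backbone configurations, together with independent uniform numbers $\xi_{t,x}\in[0,1]$. In sample $t$, set spin $x$ to $1$ exactly when $\xi_{t,x}$ is less than the probability (\ref{eqLoose}). For every $f$, this produces $T$ independent samples of the correct model. The distribution of $\omega$ does not depend on $f$. So we can fix $\omega$ such that the learner succeeds with probability at least $2/3$ for uniformly random $f$.

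With $\omega$ fixed, the backbone columns are constants, and loose column $x$ is a function of $x$ and $f(x)$. A query to the samples is therefore a single query to Data Input \ref{inputInjection}.

\emph{Output.} Whenever the learner writes a value larger than $b/2$ for a pair $\{u_{y-1},u_y\}$ with $y\in[2n]$, write $y$ instead. Discard all other output. As $\epsilon<b/2$, a successful run lists exactly the missing values. A list of edges is converted in the same way. Theorems \ref{thmClassical} and \ref{thmQuantum} give the claims.
\end{proof}

The Quantum Sparsitron does not write the entries of $A$ themselves. For each row, it writes a short description from which any entry can be computed with a few more queries. This format does not avoid the bound.

\begin{cor}[Implicit output]\label{corImplicit}
In the setting of Theorem \ref{thmLower}, suppose the algorithm instead writes one description of at most $S$ bits for each row, in any order and at most one per step. Suppose a deterministic decoder with $Q'$ queries and memory $\Ord S$ estimates any entry of a row from its description, and that all estimates are within $\epsilon$ with probability at least $2/3$. Then $(Q+NQ')^2S=\Omega(N^3)$.
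\end{cor}
\begin{proof}
We may assume $Q+NQ'\le N^2$. When row $u_y$ is produced for some $y\ge1$, pause the learner, decode the entry for $u_{y-1}$ in a separate register, and write it. Counters of $\Ord{\log N}$ bits record which step of which procedure is due. Stop after $Q+NQ'$ queries. The memory is $\Ord S$, and the proof of Theorem \ref{thmLower} uses only these entries.
\end{proof}

For fixed $\lambda$ and $\epsilon$, the algorithm of Ref.~\cite{RHR20} has polylogarithmic $S$ and $Q'$. In the range of Theorem \ref{thmLower}, its run time is thus optimal up to logarithmic factors among all algorithms with these two properties.

\section{Quantum learning with bounded memory}

In this section, we show how additional memory can be used. Fix $\lambda>0$ and $\epsilon\in(0,1)$, and consider any model of width at most $\lambda$. Implied constants may now depend on $\lambda$ and $\epsilon$. We solve the logistic regression problem of Ref.~\cite{WSD19} by Frank--Wolfe steps \cite{FW56}, which Chen and de Wolf \cite{CW23} combined with quantum search for the Lasso. We save queries by letting a batch of $B$ spins share its searches, in the manner of D\"urr, Heiligman, H{\o}yer and Mhalla \cite{DHHM06}.

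For a spin $i$, let $x$ be the sample $z$ with coordinate $i$ replaced by $1$, and let $y=(1+z_i)/2$. Then $\mathbb E[y\,|\,x]=\sigma(w\cdot x)$, where $w_j=4A_{ij}$ for $j\ne i$ and $w_i=2\theta_i$. Define
\begin{equation}
\Lambda=\max\{4\lambda,1\},\qquad\gamma=\frac{\epsilon^2e^{-3\Lambda}}{500},\qquad R=\left\lceil\frac{2\Lambda^2}{\gamma^2}\right\rceil,
\end{equation}
so that $\Vert w\Vert_1\le\Lambda$. Let $\mathcal L_i(v)$ be the expectation of the loss $\ln(1+e^{v\cdot x})-y\,v\cdot x$. Let $\widehat{\mathcal L}_i(v)$ be its average over the $T$ samples. For the current iterate $v$ of spin $i$, with gradient $g=\nabla\widehat{\mathcal L}_i(v)$, define the \emph{gap} of coordinate $j$ and the \emph{step} along $j$ by
\begin{equation}\label{eqStep}
G_{ij}:=g\cdot v+\Lambda|g_j|,\qquad v\gets v-\frac{\gamma}{\Lambda^2}\big(v+\Lambda\,{\rm sign}(g_j)e_j\big).
\end{equation}
Here ${\rm sign}(0)=1$. The following properties are standard, and we prove them in Appendix \ref{appSub}.

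\begin{lemma}\label{lemLogistic}
Let $\Vert v\Vert_1\le\Lambda$.
(i) If $G_{ij}>\gamma$, the step along $j$ preserves $\Vert v\Vert_1\le\Lambda$ and lowers $\widehat{\mathcal L}_i$ by at least $\gamma^2/(2\Lambda^2)$.
(ii) If $G_{ij}\le2\gamma$ for all $j$, then $\widehat{\mathcal L}_i(v)\le\widehat{\mathcal L}_i(w)+2\gamma$.
(iii) If $\mathcal L_i(v)\le\mathcal L_i(w)+4\gamma$, then $|v_j-w_j|<\epsilon$ for all $j\ne i$.
\end{lemma}

The procedure is given in Algorithm \ref{algBatch}. Within a round, $U$ is the set of spins in the batch $\mathcal B$ that have not yet made a step. The searches look for a column in a marked set $\mathcal M(U)\subseteq[N]\setminus\mathcal B$. We call the marking \emph{valid} if it has three properties:
\begin{itemize}
\item[(a)] Removing spins from $U$ creates no new marks.
\item[(b)] If $j$ is marked, then $G_{ij}>\gamma$ for some $i\in U$.
\item[(c)] If $j\notin\mathcal B$ and $G_{ij}>2\gamma$ for some $i\in U$, then $j$ is marked.
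\end{itemize}
With the flag ``exact'', we mark all $j\notin\mathcal B$ with $G_{ij}>\gamma$ for some $i\in U$. This marking is valid. The flag ``tables'' is described in the proof of Theorem \ref{thmTime}.

\begin{figure}
\begin{algorithm}[H]
\caption{Batched quantum learning of an Ising model}\label{algBatch}
\begin{algorithmic}[1]
\Require Data Input \ref{inputSamples}, width $\lambda$, accuracy $\epsilon$, batch size $B\in[N]$, flag $\in\{$exact, tables$\}$.
\State Partition $[N]$ into $\lceil N/B\rceil$ intervals of length at most $B$.
\For{each interval $\mathcal B$}
\State $v^{(i)}\gets0$ for all $i\in\mathcal B$.
\For{$R$ rounds}
\State $U\gets\mathcal B$. Call \textsc{Serve}$(j)$ for all $j\in\mathcal B$.
\For{$k=B$ down to $1$}
\State $j\gets$ Search in $\mathcal M(U)$ via Fact \ref{factSearch}, with parameters $k$ and $\delta=1/(20NR)$.
\State Call \textsc{Serve}$(j)$.
\EndFor
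\EndFor
\State Write $(i,j,v^{(i)}_j/4)$ for all $i\in\mathcal B$ and $j\ne i$ with $v^{(i)}_j\ne0$.
\EndFor
\Statex \textsc{Serve}$(j)$: Read column $j$. For each $i\in U$ with $G_{ij}>\gamma$, apply the step (\ref{eqStep}) to $v^{(i)}$ and remove $i$ from $U$.
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{theorem}[Matching upper bounds]\label{thmUpper}
Fix $\lambda>0$ and $\epsilon\in(0,1)$. Given $T=\Ord{\log N}$ samples, Algorithm \ref{algBatch} with flag ``exact'' learns every model of width at most $\lambda$ to accuracy $\epsilon$ with probability at least $2/3$. It uses memory $\Ord{B\log N}$ and $\mathcal O\big(N^{3/2}\log^2N/\sqrt B\big)$ queries. A classical algorithm achieves the same with $\Ord{N^2\log N/B}$ queries.
\end{theorem}
\begin{proof}
\emph{Correctness.} We use only that the marking is valid. There are at most $2NR$ searches, so all of them meet their guarantee with probability at least $9/10$. Choose $T$ such that Fact \ref{factUniform} holds for all spins with probability at least $9/10$. Assume both events.

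We claim that $\min\{|U|,|\mathcal M(U)|\}\le k$ before the search with parameter $k$. This is true for $k=B$. If fewer than $k$ columns are marked, the claim for $k-1$ follows from (a). Otherwise the search returns a marked $j$. By (b), serving $j$ removes a spin from $U$ and leaves $j$ unmarked. So both sizes drop, and the claim for $k-1$ follows again. At the end of the round one of the two sets is empty, and by (b) no column is marked. By (c) and the initial calls to \textsc{Serve}, every spin still in $U$ has $G_{ij}\le2\gamma$ for all $j$.

The loss is non-negative and starts at $\ln2$. By Lemma \ref{lemLogistic} (i), each spin makes fewer than $R$ steps, so it remains in $U$ at the end of some round. Part (ii) applies at that time, and later steps only lower the empirical loss. By Fact \ref{factUniform}, the final iterate satisfies $\mathcal L_i(v^{(i)})\le\mathcal L_i(w)+4\gamma$. Part (iii) gives $|v^{(i)}_j/4-A_{ij}|<\epsilon$ for all $j\ne i$.

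\emph{Memory.} For each spin in the batch, store its own column and the index, sign and column of each of its steps. These $\Ord{BR(T+\log N)}=\Ord{B\log N}$ bits determine the iterates. Together with $j$ and column $j$, they determine all $G_{ij}$.

\emph{Queries.} A test for membership in $\mathcal M(U)$ loads a column and erases it again, at a cost of $2T$ queries. Since $\sum_{k\le B}\sqrt{N/k}\le2\sqrt{NB}$, a round costs $\mathcal O\big(T\sqrt{NB}\log N\big)$ queries. This includes the calls to \textsc{Serve}. There are $R\lceil N/B\rceil$ rounds in total. The classical algorithm replaces the searches of a round by one call to \textsc{Serve}$(j)$ for every $j$, which costs $NT$ queries.
\end{proof}

\begin{cor}[Query complexity at given memory]
Fix $\lambda>0$ and $0<\epsilon<\min\{1,\frac18\ln\cosh2\lambda\}$. There is a constant $C$ such that the following holds for $C\log N\le S\le N$. Learning models of width at most $\lambda$ to accuracy $\epsilon$ with memory $S$ takes $\widetilde\Theta\big(N^{3/2}/\sqrt S\big)$ quantum queries, and $\widetilde\Theta(N^2/S)$ classical queries.
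\end{cor}
\begin{proof}
Combine Theorem \ref{thmLower} with Theorem \ref{thmUpper} for $B=\lfloor S/(C\log N)\rfloor$.
\end{proof}

The exact marking saves queries but not gates, since each test compares a column with $B$ spins. To save gates as well, we tabulate the answers on a few random coordinates. This idea comes from approximate nearest neighbor search \cite{KOR00}.

\begin{theorem}[Run time below $N^{3/2}$]\label{thmTime}
Fix $\lambda>0$ and $\epsilon\in(0,1)$. Assume classical memory that can be written, and read in superposition, at cost $\tOrd1$. There is $c>0$ such that the following holds for every fixed $\tau\in(0,1/2]$. With flag ``tables'' and a suitable $B$, Algorithm \ref{algBatch} has the learning guarantee of Theorem \ref{thmUpper}, memory $\Ord{N^\tau}$, and run time $\tOrd{N^{3/2-c\tau}}$.
\end{theorem}
\begin{proof}
\emph{Marking.} For $i\in\mathcal B$ and $j\notin\mathcal B$, the gradient entry $g_j$ is the average over $t\in[T]$ of the numbers $\big(\sigma(v^{(i)}\cdot x^{(t)})-y^{(t)}\big)z_j^{(t)}\in[-1,1]$. Put $\eta=\gamma/(4\Lambda)$, $\kappa=2/\eta^2$ and $m=\lceil\kappa\ln(20B)\rceil$. At the start of each round, draw $\Theta(\log N)$ independent lists, each of $m$ independent uniform indices from $[T]$. Averaging over one list estimates $g_j$. Together with the exact value of $g\cdot v^{(i)}$, this gives an estimate $\widetilde G_{ij}$, which depends on $j$ only through $m$ bits of column $j$.

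For each list, build a table indexed by these $m$ bits. It records whether $\widetilde G_{ij}>3\gamma/2$ for some $i\in U$. Mark $j$ if more than half of the tables say so. Before each search, rebuild the tables for the current $U$, keeping the lists.

\emph{Correctness.} Call a list \emph{good} for $j$ if $|\widetilde G_{ij}-G_{ij}|\le\gamma/4$ for all $i\in\mathcal B$, at the iterates with which the round starts. By Hoeffding's inequality, a list fails to be good with probability at most $2Be^{-m\eta^2/2}\le1/10$. A Chernoff bound and a union bound show that, with probability at least $9/10$, more than half of the lists are good for every $j\notin\mathcal B$ in every round.

On this event the marking is valid. Property (a) holds by construction. A marked column is accepted by some good list, so $G_{ij}>5\gamma/4$ for some $i\in U$. A column with $G_{ij}>2\gamma$ for some $i\in U$ is accepted by all good lists. The correctness proof of Theorem \ref{thmUpper} now applies, with total failure probability at most $3/10$. The thresholds and the number $R$ leave constant margins, so arithmetic with $\Ord{\log N}$ bits suffices.

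\emph{Run time.} A table has $2^m=\Ord{B^\kappa}$ entries, so the memory is $\tOrd{B^\kappa}$. A membership test costs $\tOrd1$. The tables are rebuilt $\Ord N$ times, each time at cost $\tOrd{B^{\kappa+1}}$, which dominates the other classical work. The total is
\begin{equation}
\tOrd{N^{3/2}/\sqrt B+NB^{\kappa+1}}.
\end{equation}
Choose $B=\lceil N^{\tau/(\kappa+2)}\rceil$. The memory is then $\Ord{N^\tau}$, and the first term dominates because $\tau\le1/2$. This proves the claim with $c=1/(2\kappa+4)$.
\end{proof}

\section{Discussion and Conclusion}

For fixed width and sufficiently small fixed accuracy, we have determined the number of queries needed to learn an Ising model with given memory and write-only output, up to logarithmic factors. With memory $N^{o(1)}$, the exponent $3/2$ of the Quantum Sparsitron cannot be lowered, and the classical exponent is $2$. With QRAM of any polynomial size, the quantum exponent can be lowered.

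The lower bound charges classical bits and qubits alike. Some such charge is necessary for a query bound, since $\Ord{N\log N}$ classical bits hold all the samples. The hard instances are simple: the learner is told the backbone and both coupling strengths, and it only has to decide which candidate edges are present.

Several questions remain. For polynomial memory, the run time in Theorem \ref{thmTime} is far from the query bound. We have not optimized the dependence on $\lambda$ and $\epsilon$. Finally, for small $\lambda$ our lower bound needs $\epsilon$ below about $\lambda^2/4$. For $\lambda^2\ll\epsilon\ll\lambda$, a learner may ignore the direct edges of our chains, and a different argument is required.

\appendix

\section{Representations and projectors}\label{appSym}

We use the branching rule and the spectrum of the Jucys--Murphy elements. Ref.~\cite{OV96} contains proofs of both.

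\begin{fact}\label{factYoung}
Let $x\in X$. The restriction of $\mathcal W_\mu$ from $\Sym_X$ to $\Sym_{X\setminus x}$ is the direct sum of the $\mathcal W_\nu$, where $\nu$ ranges over the diagrams obtained from $\mu$ by removing one box. If the removed box lies in row $a$ and column $b$, then $J_{X,x}$ acts on $\mathcal W_\nu$ as the scalar $b-a$.
\end{fact}

On such a summand, $P_{X,x}$ is $0$ if $a=1$ and is $1$ otherwise. In the first case $b=\mu_1=|X|-r_X$. In the second case $b\le\mu_2\le r_X$. This gives Eq.~(\ref{eqJM}).

\begin{lemma}\label{lemProjectors}
Orthogonal projectors $P,P'$ of equal finite rank satisfy $\Vert P-P'\Vert=\Vert P(I-P')\Vert$.
\end{lemma}
\begin{proof}
We may assume that the rank is positive. The two terms in $P-P'=P(I-P')-(I-P)P'$ have orthogonal ranges and orthogonal supports. So $\Vert P-P'\Vert$ is the larger of their norms. Consider the square matrix of inner products between orthonormal bases of the ranges of $P$ and $P'$. If its least singular value is $s$, then both norms equal $\sqrt{1-s^2}$.
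\end{proof}

\section{Classical and quantum subroutines}\label{appSub}

\begin{proof}[Proof of Lemma \ref{lemLogistic}]
For (i), let $u=-\Lambda\,{\rm sign}(g_j)e_j$ and $\alpha=\gamma/\Lambda^2\le1$. The new iterate is the convex combination $v+\alpha(u-v)$. The derivative of $\widehat{\mathcal L}_i$ at $v$ in the direction $u-v$ is $-G_{ij}$. The second derivative in this direction is at most $\frac14\Vert u-v\Vert_1^2\le\Lambda^2$ everywhere. The loss thus drops by at least $\alpha\gamma-\alpha^2\Lambda^2/2=\gamma^2/(2\Lambda^2)$.

For (ii), convexity gives $\widehat{\mathcal L}_i(v)-\widehat{\mathcal L}_i(w)\le g\cdot(v-w)\le\max_jG_{ij}$.

For (iii), we argue as in Refs.~\cite{KM17,WSD19}. The excess loss is an expected relative entropy, so Pinsker's inequality gives
\begin{equation}
\mathcal L_i(v)-\mathcal L_i(w)\ge2\,\mathbb E\big[(\sigma(v\cdot x)-\sigma(w\cdot x))^2\big].
\end{equation}
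Suppose $|v_j-w_j|\ge\epsilon$ for some $j\ne i$, and condition on all coordinates of $x$ except $x_j$. For at least one value of $x_j$, we have $|(v-w)\cdot x|\ge\epsilon$. By the width bound, this value has conditional probability at least $\sigma(-\Lambda)\ge e^{-\Lambda}/2$. Since $|w\cdot x|\le\Lambda$ and $\sigma'(t)\ge e^{-|t|}/4$, the two sigmoids then differ by at least $\epsilon e^{-\Lambda-1}/4$. The excess loss is thus at least $\epsilon^2e^{-3\Lambda}/(16e^2)>4\gamma$, a contradiction.
\end{proof}

The next fact is the Rademacher bound for the $\ell_1$-ball \cite[Theorem 26.15]{SB14}, together with Hoeffding's inequality. They apply because the loss is $1$-Lipschitz in $v\cdot x$ and bounded by $2\Lambda$.

\begin{fact}[Uniform convergence]\label{factUniform}
Fix a spin $i$ and $\delta\in(0,1)$. For a suitable $T=\Ord{\Lambda^2\gamma^{-2}\log(N/\delta)}$, the following holds with probability at least $1-\delta$. All $v$ with $\Vert v\Vert_1\le\Lambda$ satisfy $\mathcal L_i(v)\le\widehat{\mathcal L}_i(v)+\gamma$, and $\widehat{\mathcal L}_i(w)\le\mathcal L_i(w)+\gamma$.
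\end{fact}

\begin{fact}[Quantum search \cite{BBHT98}]\label{factSearch}
Given $k\in[N]$, $\delta\in(0,1/2)$ and a coherent membership test for a set $\mathcal M\subseteq[N]$, a quantum algorithm outputs an index after $\mathcal O\big(\sqrt{N/k}\log(1/\delta)\big)$ tests. If $|\mathcal M|\ge k$, the index lies in $\mathcal M$ with probability at least $1-\delta$. The algorithm uses $\Ord{\log N}$ further qubits and $\tOrd1$ further gates per test.
\end{fact}

\end{document}
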